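\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,top=3cm,bottom=3cm,left=3.5cm,right=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}{\boldsymbol}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\half}{\tfrac12}
\newcommand{\intl}{\int_\Lambda\mathrm{d}\lambda\,}
\DeclareMathOperator{\conv}{conv}

\title{\textbf{Contextuality from inductive bias: a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservation law built into a learning model can limit what the model is able to express. Bowles, Wright, Farkas, Killoran and Schuld proved such a limit for noncontextual models of three binary labels with a zero-sum bias: the bias confines the predictions to a hexagon, and their convex hull cannot strictly contain the concentric hexagon of scale $2/3$. Here we prove their theorem by integrating one non-negative function. At each ontic state, we evaluate the distribution of the preparation whose predictions point opposite to the response of that state. If the hexagon of scale $\eta$ can be prepared, the integral equals $1-2\eta$. No noncontextuality inequality or optimisation is needed. The argument also lowers $2/3$ to the optimal value $1/2$, and gives the optimal value $1/(m-1)$ for $m$ labels.
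\end{abstract}

\section{Introduction}
Data often obey a rule that is known before training begins. The payoffs of a zero-sum game, for instance, add up to zero on average, and it is natural to give a learning model this rule as an \emph{inductive bias}. Which models can respect such a rule and still make a wide range of predictions?

Bowles et al.\ \cite{bowles} connected this question to generalised contextuality, the notion of nonclassicality due to Spekkens \cite{gencon}. They consider three binary tasks whose expected labels sum to zero, so that the predictions for any input form a point of a hexagon. Their main result \cite[Theorem 4.1]{bowles} says that a model is contextual whenever the convex hull of these points strictly contains the concentric hexagon of scale $2/3$.

The proof in \cite{bowles} goes through a noncontextuality inequality. Following the method of Schmid, Spekkens and Wolfe \cite{allnc}, the response functions are decomposed into six extremal ones. This leaves a linear system in $36$ weights, from which the inequality is extracted by a chain of estimates. The shortest earlier route that we know of uses instead the inequality of Mazurek et al.\ \cite[Appendix B]{mazurek}, which rests on the same operational equivalences. There one averages six suitably chosen probabilities, bounds each response by that of the likelier outcome, uses the equivalences to pass to a common distribution, and maximises the resulting piecewise linear function over the hexagon. Both inequalities exclude precisely the scales $\eta>2/3$.

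Our proof has no figure of merit to choose, no terms to estimate and nothing to maximise. After recalling the definitions (Section~\ref{sec:defs}), we note that the response of an ontic state is itself a point of the hexagon. Reflecting this point through the centre and shrinking it by $\eta$ gives a behaviour that the model can prepare. The weight of the ontic state in that preparation is non-negative, and these weights integrate to exactly $1-2\eta$ (Section~\ref{sec:limits}). Hence $\eta\le1/2$, which proves the theorem with room to spare.

The ingredients have precedents. That responses lie in the hexagon is also used in \cite{bowles,mazurek}, and goes back to \cite[Section V]{gencon}. That noncontextual distributions depend affinely on the statistics is standard \cite{negativity,simplex}. The integral is an instance of the trace test for entanglement-breaking maps between cones, as presented by Aubrun and M\"uller-Hermes \cite[Lemma 2.4 and Section 2.3]{cones}, and Marvian \cite{marvian} has related entanglement breaking to noncontextuality for noisy quantum systems. Our contribution is to see that this test, applied to a reflection, proves the theorem of \cite{bowles} and determines its best constant. Every step is proved below from the definitions.

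The rest of the paper is not needed for the proof. We show that the constant $1/2$ is attained, extend it to any number of tasks, and find the exact worst-case error of noncontextual models for the rock, paper, scissors problem of \cite{bowles} (Section~\ref{sec:tight}). We end with two questions (Section~\ref{sec:outlook}).

\section{Generalised contextuality of multi-task models}\label{sec:defs}
This section collects the definitions that we need from \cite[Sections 2 and 3]{bowles}.

\subsection{Preparations, effects and equivalences}
A \emph{multi-task model} is a family of distributions $\mathcal{P}^k(y\vert\vec{x})$ of a label $y=\pm1$, one for each task $k=1,\dots,m$ and each input $\vec{x}$ in a domain $D$. Each input defines a \emph{preparation} $\Sb_{\vec{x}}$. Each task and label define an \emph{effect} $\Eb^k_\pm$, which occurs with probability
\begin{align}
P(\Eb^k_\pm\vert\Sb_{\vec{x}})=\mathcal{P}^k(\pm1\vert\vec{x}).
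\end{align}
The only other effects are $\Omega$, which always occurs, and $\emptyset$, which never does.

Convex mixtures $s$ of preparations and $e$ of effects are called \emph{preparation densities} and \emph{effect densities}, and $P(e\vert s)$ is the corresponding mixture of probabilities. Densities that the statistics cannot tell apart are \emph{operationally equivalent}. Thus $s\sim s'$ means that $P(\Eb\vert s)=P(\Eb\vert s')$ for every effect $\Eb$, and $e\sim e'$ means that $P(e\vert\Sb)=P(e'\vert\Sb)$ for every preparation $\Sb$.

\subsection{Noncontextual ontological models}
An \emph{ontological model} consists of a space $\Lambda$ of \emph{ontic states}, a probability density $\mu_s$ on $\Lambda$ for each $s$, and a response function $\xi_e:\Lambda\to[0,1]$ for each $e$. The maps $s\mapsto\mu_s$ and $e\mapsto\xi_e$ preserve convex mixtures, and
\begin{align}\label{ont}
P(e\vert s)=\intl\mu_s(\lambda)\,\xi_e(\lambda).
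\end{align}

\begin{definition}[Noncontextual multi-task model]\label{def:nc}
A multi-task model is \emph{noncontextual} if it has an ontological model in which, for all $\lambda$,
\begin{align}\label{nc}
s\sim s'\implies\mu_s(\lambda)=\mu_{s'}(\lambda),
\qquad
e\sim e'\implies\xi_e(\lambda)=\xi_{e'}(\lambda).
\end{align}
Otherwise it is \emph{contextual}.
\end{definition}

The definition in \cite{bowles} also lists the converse implications, which hold automatically by \eqref{ont}.

\section{The zero-sum bias and limits of expressivity}\label{sec:limits}
In this section we state the theorem of Bowles et al.\ and prove it. Throughout, $m=3$.

\subsection{Statement of main result}
The \emph{behaviour} of a model on the input $\vec{x}$ is the vector
\begin{align}
\vec{v}_{\vec{x}}=\big(\mathcal{P}^1(+1\vert\vec{x}),\,\mathcal{P}^2(+1\vert\vec{x}),\,\mathcal{P}^3(+1\vert\vec{x})\big),
\end{align}
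and we write $V=\{\vec{v}_{\vec{x}}\mid\vec{x}\in D\}$. The model \emph{encodes the zero-sum bias} if its expected labels always sum to zero, that is,
\begin{align}\label{bias}
\mathcal{P}^1(+1\vert\vec{x})+\mathcal{P}^2(+1\vert\vec{x})+\mathcal{P}^3(+1\vert\vec{x})=\tfrac32\quad\forall\,\vec{x}\in D.
\end{align}
The behaviours allowed by \eqref{bias} form the hexagon with vertices
\begin{equation}
\begin{aligned}
\vec{v}_1&=(1,0,\half), & \vec{v}_3&=(\half,1,0), & \vec{v}_5&=(0,\half,1),\\
\vec{v}_2&=(0,1,\half), & \vec{v}_4&=(\half,0,1), & \vec{v}_6&=(1,\half,0).
\end{aligned}
\end{equation}
For $0<\eta\le1$, let $V_\eta$ be the convex hull of the six points
\begin{align}
\vec{u}_i(\eta)=\eta\,\vec{v}_i+(1-\eta)(\half,\half,\half).
\end{align}

\begin{theorem}[Expressive biased models are contextual \cite{bowles}]\label{thm:main}
If a multi-task model encodes the bias \eqref{bias} and $V_{2/3}$ is strictly contained in $\conv V$, then the model is contextual.
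\end{theorem}

The proof in \cite{bowles} takes strict containment to mean that $V_\eta\subseteq\conv V$ for some $\eta>2/3$. We will show that any $\eta>1/2$ is enough. In particular, the theorem holds when strict containment means only proper inclusion, and even when $\conv V=V_{2/3}$.

\subsection{Linking ontic states to behaviours}\label{sec:linking}
We first move the centre of the hexagon to the origin by working with expected labels. For a preparation density $s$, define $\vec{w}(s)$ by $w_k(s)=P(\Eb^k_+\vert s)-P(\Eb^k_-\vert s)$. This is the change of coordinates $\vec{w}=2\vec{v}-(1,1,1)$. It turns $\conv V$ into the set $W$ of all the vectors $\vec{w}(s)$, and $V_\eta$ into $\eta B$, where\footnote{The $\vec{v}_i$ become the six permutations of $(1,0,-1)$, which lie in $B$. Conversely, up to a permutation and an overall sign, any $\vec{w}\in B$ has $w_1,w_2\ge0$. Then $\vec{w}=w_1(1,0,-1)+w_2(0,1,-1)$ with $w_1+w_2=-w_3\le1$. The convex hull of the six points contains $\vec{0}$, so it contains $\vec{w}$.}
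\begin{align}
B=\{\vec{w}\in[-1,1]^3\mid w_1+w_2+w_3=0\}.
\end{align}
The bias says that $W\subseteq B$. Note that $B=-B$.

Now fix an ontological model satisfying \eqref{nc}. Define the \emph{response} $\vec{r}(\lambda)$ of an ontic state by $r_k=\xi_{\Eb^k_+}-\xi_{\Eb^k_-}$, so that $\vert r_k\vert\le1$. The bias gives $\frac13\sum_k\Eb^k_+\sim\frac13\sum_k\Eb^k_-$, and so $\sum_k r_k=0$ by \eqref{nc}. That is,
\begin{align}\label{response}
\vec{r}(\lambda)\in B\quad\forall\,\lambda.
\end{align}

Since $P(\Eb^k_\pm\vert s)=(1\pm w_k(s))/2$, preparation densities with the same vector $\vec{w}$ are operationally equivalent. By \eqref{nc} they share one distribution, which we call $\mu_{\vec{w}}$. The map $\vec{w}\mapsto\mu_{\vec{w}}$ preserves convex mixtures, so it is affine on $W$.\footnote{Any affine relation among points of $W$ becomes an equality of two convex mixtures after moving the negative terms to the other side and normalising.} Finally, \eqref{ont} gives
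\begin{align}\label{mean}
\intl\mu_{\vec{w}}(\lambda)\,r_k(\lambda)=w_k\quad\forall\,\vec{w}\in W.
\end{align}

\subsection{Bounding the inner hexagon}

\begin{lemma}[Reflection bound]\label{lem:main}
If a noncontextual multi-task model encodes the bias \eqref{bias} and $\eta B\subseteq W$ with $\eta>0$, then $\eta\le\half$.
\end{lemma}

\begin{proof}
Let $\vec{b}_1=(1,0,-1)$ and $\vec{b}_2=(0,1,-1)$. Every $\vec{w}\in W$ equals $w_1\vec{b}_1+w_2\vec{b}_2$, and $\mu_{\vec{w}}$ is affine in $\vec{w}$, so
\begin{align}\label{affine}
\mu_{\vec{w}}=\mu_{\vec{0}}+w_1g_1+w_2g_2,
\qquad\text{where } g_k=(\mu_{\eta\vec{b}_k}-\mu_{\vec{0}})/\eta.
\end{align}
By \eqref{mean}, $\intl g_kr_k=1$ for $k=1,2$. By \eqref{response}, the point $-\eta\vec{r}(\lambda)$ lies in $\eta B\subseteq W$ for every $\lambda$. Therefore
\begin{align}\label{key}
0\le\intl\mu_{-\eta\vec{r}(\lambda)}(\lambda)
=\intl\big(\mu_{\vec{0}}-\eta\,r_1g_1-\eta\,r_2g_2\big)
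=1-2\eta,
\end{align}
as claimed.
\end{proof}

A model as in Theorem~\ref{thm:main} has $\frac23B\subseteq W$. Since $\frac23>\half$, it is contextual, and the theorem is proved.

The constant improves because \eqref{affine} uses every affine relation among the behaviours. The inequalities of \cite{bowles,mazurek} use only the fact that the three pairs of opposite vertices have a common midpoint. Appendix~\ref{app:four} shows that their range $\eta>2/3$ can in fact be reached with two of these pairs and no equivalence between effects.

\section{Attaining the bound}\label{sec:tight}
We now show that Lemma~\ref{lem:main} cannot be improved, and translate it into a statement about prediction error.

\subsection{Models with any number of tasks}
The number $2$ in \eqref{key} is the dimension of the hexagon, and the argument works equally well in other dimensions. For $m\ge2$ tasks, define $W$ as before and let $B_m=\{\vec{w}\in[-1,1]^m\mid\sum_kw_k=0\}$. The zero-sum bias is the condition $W\subseteq B_m$.

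\begin{theorem}[Optimal threshold]\label{thm:m}
If $\eta B_m\subseteq W\subseteq B_m$ for some $\eta>1/(m-1)$, then the model is contextual. If $W=\eta B_m$ with $0<\eta\le1/(m-1)$, then the model is noncontextual.
\end{theorem}

\begin{proof}
Put $d=m-1$. For $k=1,\dots,d$, let $\vec{b}_k$ have entry $1$ in position $k$, entry $-1$ in position $m$, and zeros elsewhere. For the first claim, repeat Section~\ref{sec:linking} and the proof of Lemma~\ref{lem:main} with these vectors. There are now $d$ terms $w_kg_k$ in \eqref{affine}, and \eqref{key} reads $0\le1-d\eta$.

For the second claim, take $2d$ ontic states $(k,\sigma)$, with $k=1,\dots,d$ and $\sigma=\pm1$. Set
\begin{align}
\mu_s(k,\sigma)=\frac{1+\sigma d\,w_k(s)}{2d},\qquad
\vec{r}(k,\sigma)=\sigma\vec{b}_k,\qquad
\xi_{\Eb^j_\pm}=\frac{1\pm r_j}{2},
\end{align}
together with $\xi_\Omega=1$ and $\xi_\emptyset=0$. Each $\mu_s$ is a probability distribution because $\vert w_k(s)\vert\le1/d$. The mean of $\vec{r}$ under $\mu_s$ is $\sum_{k\le d}w_k(s)\vec{b}_k=\vec{w}(s)$, so \eqref{ont} holds. Since $\mu_s$ is an affine function of $\vec{w}(s)$, it respects mixtures and equivalences of preparations.

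For each effect density $e$ there is an affine function $f_e$ such that $P(e\vert s)=f_e(\vec{w}(s))$ and $\xi_e(\lambda)=f_e(\vec{r}(\lambda))$. If $e\sim e'$, then $f_e$ and $f_{e'}$ agree on $W$, and hence on its affine hull. This hull contains every $\pm\vec{b}_k$, so $\xi_e=\xi_{e'}$.
\end{proof}

\subsection{Learning the rock, paper, scissors payoffs}
In the game of \cite[Section 5]{bowles}, an input specifies the strategies of three players and the labels are their payoffs. We need two features of this game: the true payoff distributions satisfy \eqref{bias}, and there are six strategies $\vec{x}_1,\dots,\vec{x}_6$ whose true behaviours are $\vec{v}_1,\dots,\vec{v}_6$. The \emph{worst-case error} of a model is the supremum, over inputs and players, of the absolute difference between the predicted and true probabilities of the payoff $+1$.

\begin{corollary}[Error of noncontextual models]
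Among noncontextual models that encode the bias \eqref{bias}, the least worst-case error for this game is $1/4$.
\end{corollary}

\begin{proof}
Suppose that such a model has error $\varepsilon<1/4$. Then each $\vec{w}(\Sb_{\vec{x}_i})$ differs from the corresponding vertex of $B$ by an element of $2\varepsilon B$. A linear functional with maximum $M$ on $B$ attains it at a vertex, and is at least $-M$ on $B$. It is therefore at least $(1-2\varepsilon)M$ at one of the six points $\vec{w}(\Sb_{\vec{x}_i})$. By the separating hyperplane theorem, the convex hull of these points contains $(1-2\varepsilon)B$. This contradicts Lemma~\ref{lem:main}.

Conversely, consider the model that samples the true payoff with probability $\half$ and otherwise tosses a fair coin. It has error $1/4$ and $W=\half B$, so it is noncontextual by Theorem~\ref{thm:m}.
\end{proof}

\section{Outlook}\label{sec:outlook}
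The proof of Lemma~\ref{lem:main} relies on two properties of the hexagon: it is symmetric about its centre, and it has dimension two. This explains why the limit on noncontextual models tightens as tasks are added, and it raises two questions.

First, the behaviours of a trained model will rarely fill a scaled copy of $B_m$. For finitely many inputs, contextuality can be decided by a linear program \cite{lp}. For which other shapes does an explicit affine map, used in place of the reflection in \eqref{key}, give the exact threshold? Second, the error $1/4$ above is a worst case over inputs. What is the least average error of a noncontextual model under the distribution of strategies used in \cite{bowles}?

\appendix

\section{Proof from a single equivalence for \texorpdfstring{$\eta>2/3$}{eta > 2/3}}\label{app:four}
The following argument is weaker than Lemma~\ref{lem:main}, but it covers the range treated in \cite{bowles} and assumes noncontextuality only for preparations. It applies the known inequality for four preparations and two binary measurements \cite{pom,pusey,allnc} to a rectangle inscribed in the hexagon. We include the derivation.

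Suppose that $V_\eta\subseteq\conv V$ for a noncontextual model. Let $\mu_i$ be the distribution of a preparation density with behaviour $\vec{u}_i(\eta)$, and write $\xi_k=\xi_{\Eb^k_+}$. Since $\vec{u}_1+\vec{u}_2=\vec{u}_3+\vec{u}_4$, condition \eqref{nc} gives $\mu_1-\mu_4=\mu_3-\mu_2$. The function $\xi_1(\mu_1-\mu_4)$ is thus at most $\mu_1$ and at most $\mu_3$, so
\begin{align}
\xi_1(\mu_1-\mu_4)\le\xi_2\,\mu_1+(1-\xi_2)\,\mu_3 .
\end{align}
Integrating with \eqref{ont} gives $\frac{\eta}{2}\le\frac{1-\eta}{2}+\frac{1-\eta}{2}$, that is, $\eta\le\frac23$.

\end{document}
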